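# A spectral criterion for Baillon's theorem under hybrid inequalities of arbitrary order in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** *We consider an arbitrary homogeneous linear inequality among the squared distances between the points $x,Tx,\dots,T^Nx,y,Ty,\dots,T^Ny$ of a Hilbert space. We give a necessary and sufficient condition on its coefficients for every bounded sequence that satisfies it up to summable errors to have weakly convergent Cesàro means. For exact orbits on arbitrary domains and nondegenerate inequalities, a number $\kappa$ computed from orthogonal operators decides the question whenever $\kappa\ne0$. If the inequality is nontrivial, involves only the distances $\|T^ix-T^jy\|$, and has a nonnegative coefficient sum, then the means of every bounded orbit converge weakly. Finally, suppose that the inequality is symmetric or involves only these distances. If it forces quasi-nonexpansiveness on every domain, then it also forces mean-demiclosedness on closed convex sets for mappings with a fixed point.*

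2020 Mathematics Subject Classification: 47H09, 47H25, 47H10.
Keywords: nonlinear ergodic theorem, hybrid mapping, mean-demiclosed mapping, attractive point, spectral measure.

## 1. Introduction

Throughout, $C$ is a nonempty subset of a real Hilbert space $H$, and $F(T)$ is the fixed point set of a mapping $T\colon C\to C$. Following Takahashi and Takeuchi [18], we write

$$A(T)=\{z\in H:\|Ty-z\|\le\|y-z\|\text{ for all }y\in C\}$$

for the set of *attractive points*. The mapping is *quasi-nonexpansive* if $\emptyset\ne F(T)\subset A(T)$. Mean-valued iteration methods go back to the following result of 1975.

**Theorem 1.1** ([2]). *Let $C$ be bounded, closed, and convex, and suppose that $\|Tx-Ty\|\le\|x-y\|$ for all $x,y\in C$. Then, for each $x\in C$, the means $\frac1n\sum_{l=0}^{n-1}T^lx$ converge weakly to a fixed point of $T$.*

This theorem has been extended to a succession of classes, each defined by an inequality among squared distances. Kocourek, Takahashi, and Yao [8] treated generalized hybrid mappings. Maruyama, Takahashi, and Yao [14] admitted terms with $T^2x$, and Kawasaki and Takahashi [7] admitted displacement terms such as $\|x-Tx\|^2$. Djafari Rouhani [3, 4] and Atsushiba [1] imposed inequalities only along a sequence. Kondo and Takahashi [11] introduced *normally $N$-generalized hybrid mappings*, which satisfy

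$$\sum_{i=0}^N\left(\alpha_i\|T^ix-Ty\|^2+\beta_i\|T^ix-y\|^2\right)\le0,\qquad \sum_i(\alpha_i+\beta_i)\ge0,\quad\sum_i\alpha_i>0. \tag{1.1}$$

Kondo [9] isolated the property on which the convergence proofs rest. A self-mapping $T$ of a closed convex set $C$ is *mean-demiclosed* if, for each bounded sequence $\{z_n\}$ in $C$, all weak cluster points of $\frac1n\sum_{l=0}^{n-1}T^lz_n$ lie in $F(T)$.

**Theorem 1.2** ([11, 12]). *Let $C$ be closed and convex, and let $T$ satisfy (1.1) with $N=2$. If $F(T)\neq\emptyset$, then $T$ is quasi-nonexpansive and mean-demiclosed.*

For any two quasi-nonexpansive and mean-demiclosed mappings with a common fixed point, Kondo [9, 10] proved strong convergence of mean-valued CQ and shrinking projection methods.

Each of the classes above comes with its own sufficient sign conditions. We ask which inequalities, among all those of this kind, yield mean convergence and mean-demiclosedness. Fix $N\ge1$. For $\mathbf x=(x_0,\dots,x_N)$ and $\mathbf y=(y_0,\dots,y_N)$, consider the *hybrid form*

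$$Q(\mathbf x,\mathbf y)=\sum_{i,j=0}^N\left(a_{ij}\|x_i-y_j\|^2+b_{ij}\|x_i-x_j\|^2+c_{ij}\|y_i-y_j\|^2\right) \tag{1.2}$$

with arbitrary real coefficients. The terms with $b_{ij}$ and $c_{ij}$ are its *displacement terms*. Put $\mathbf Tx=(x,Tx,\dots,T^Nx)$. We call $T$ *$Q$-hybrid* if $Q(\mathbf Tx,\mathbf Ty)\le0$ for all $x,y\in C$. Continuity is not assumed. We prove four results.

- Theorem 3.4 determines all forms $Q$ for which every bounded sequence satisfying the inequality up to summable errors has weakly convergent means. There is no restriction on the order or the coefficients.
- Theorem 4.1 treats exact orbits through a number $\kappa(Q)$. If $\kappa>0$ and $Q$ is nondegenerate, bounded orbits converge weakly. If $\kappa<0$, the means can diverge, on a domain that need not be convex. We compute $\kappa$ for $N=1$ and $\sum a_{ij}\ge0$.
- Theorem 4.3 shows that, without displacement terms, the conditions $(a_{ij})\neq0$ and $\sum a_{ij}\ge0$ already give weak mean convergence of bounded orbits. The squares may be replaced by any power in $(0,2]$.
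- Theorem 5.1 identifies the limit. For forms that are symmetric or have no displacement terms, the first conclusion of Theorem 1.2, if valid on all domains, implies the second.

Our use of invariant means follows Takahashi [17], and the formulation for sequences with errors is in the spirit of [3]. The multipliers in our criterion are analogous to those of Zames and Falb [19] and Megretski and Rantzer [15] in stability theory.

Section 2 fixes the notation. Sections 3 and 4 deal with mean convergence with and without errors, and Section 5 with mean-demiclosedness. Section 6 lists the cases left open.

## 2. Preliminaries

A bounded sequence $\{x_n\}_{n\ge0}$ is *weakly almost convergent* to $z$ if $\frac1n\sum_{l<n}\langle x_{k+l},h\rangle\to\langle z,h\rangle$ uniformly in $k$, for each $h\in H$. By Lorentz [13], this holds exactly when every Banach limit of $\langle x_n,h\rangle$ equals $\langle z,h\rangle$. If in addition $x_{n+1}-x_n\to0$, then $x_n\rightharpoonup z$. We write $\mathbf x_n=(x_n,\dots,x_{n+N})$, and $E$ denotes the shift $(Ed)_n=d_{n+1}$.

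The form $Q$ is unchanged when all its arguments are translated by the same vector, and it is additive over orthogonal direct sums. With $Q_1(\mathbf x)=Q(\mathbf x,0)$ and $Q_2(\mathbf y)=Q(0,\mathbf y)$, we have

$$Q(\mathbf x,\mathbf y)=Q_1(\mathbf x)+Q_2(\mathbf y)-2\sum a_{ij}\langle x_i,y_j\rangle. \tag{2.1}$$

The notation $\mathbf x-z$ means that $z$ is subtracted from each entry. Define

$$p=\sum a_{ij},\qquad \rho_1=\sum i\,a_{ij},\qquad \rho_2=\sum j\,a_{ij}.$$

We call $Q$ *nondegenerate* if $(p,\rho_1,\rho_2)\ne(0,0,0)$. In (1.1), the two sign conditions say that $p\ge0$ and $\rho_2>0$.

For $\theta\in[0,\pi]$ and $k\in\mathbb Z$, set $w(\theta)=2-2\cos\theta$ and

$$\begin{aligned}
\sigma_1(\theta)&=p+2\sum b_{ij}\left(1-\cos(i-j)\theta\right), & \sigma&=\sigma_1+\sigma_2,\\
\sigma_2(\theta)&=p+2\sum c_{ij}\left(1-\cos(i-j)\theta\right), & q_k(\theta)&=\sigma(\theta)-2\sum a_{ij}\cos(k+i-j)\theta.
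\end{aligned}$$

The functions $q_k$ are uniformly bounded and vanish at $0$. We call $Q$ *balanced* if $\sigma_1=\sigma_2$. Symmetric forms are balanced, and so are forms without displacement terms.

A *measure* will always be a finite positive Borel measure $\nu$ on $[0,\pi]$, and we write $\nu(f)=\int f\,d\nu$. By Herglotz's theorem, each real positive definite function $R$ on $\mathbb Z$ has a *spectral measure* $\nu$ with $R(k)=\int\cos k\theta\,d\nu$. Conversely, each measure arises from a *stationary sequence* $u_n=U^nu_0$, with $U$ an orthogonal operator and $\langle u_m,u_n\rangle=R(m-n)$. For this sequence,

$$Q_1(\mathbf u_n)=\nu(\sigma_1),\quad Q_2(\mathbf u_n)=\nu(\sigma_2),\quad Q(\mathbf u_m,\mathbf u_n)=\nu(q_{m-n}),\quad\|u_1-u_0\|^2=\nu(w). \tag{2.2}$$

We call $\nu$ *admissible* if $\nu(q_k)\le0$ for all $k\in\mathbb Z$. Equivalently, $U$ is $Q$-hybrid on the orbit of $u_0$.

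**Lemma 2.1.** *Let $S$ be a self-mapping of a set $\Omega$, let $\mu$ be an $S$-invariant mean on $\ell^\infty(\Omega)$, and let $\xi\colon\Omega\to H$ be bounded. Put $\xi_k=\xi\circ S^k$ and $\boldsymbol\xi_k=(\xi_k,\dots,\xi_{k+N})$. Define the center $z$ by $\langle z,h\rangle=\mu\langle\xi,h\rangle$ for $h\in H$. Then there is a measure $\nu$ such that, for all $k,l\ge0$, $\mathbf y\in H^{N+1}$, and $h\in H$,*

$$\mu\, Q(\boldsymbol\xi_k,\boldsymbol\xi_l)=\nu(q_{k-l}), \tag{2.3}$$

$$\mu\, Q(\mathbf y,\boldsymbol\xi_0)=Q_1(\mathbf y-z)+\nu(\sigma_2),\qquad \mu\, Q(\boldsymbol\xi_0,\mathbf y)=\nu(\sigma_1)+Q_2(\mathbf y-z), \tag{2.4}$$

$$\mu\, Q_2(\boldsymbol\xi_0-h)=\nu(\sigma_2)+p\|z-h\|^2. \tag{2.5}$$

*Proof.* By invariance, $\mu\langle\xi_k-z,\xi_l-z\rangle$ depends only on $k-l$. It is positive definite; let $\nu$ be its spectral measure. Translating by $z$ and expanding as in (2.1) gives (2.3). It also gives (2.4), because $\mu\langle\xi_k-z,y\rangle=0$ for every $y\in H$. Formula (2.5) is the first part of (2.4) with $\mathbf y=(h,\dots,h)$. □

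In particular, each Banach limit assigns a center and a measure to a bounded sequence. The sequence is weakly almost convergent exactly when all its centers coincide. Note that two centers $z,z'$ coincide as soon as $\langle x_n,z-z'\rangle$ is almost convergent, since then $\langle z,z-z'\rangle=\langle z',z-z'\rangle$.

## 3. Mean convergence with summable errors

We say that $Q$ is *ergodic* if, in every real Hilbert space, the Cesàro means of $\{x_n\}$ converge weakly whenever $\{x_n\}$ is bounded and

$$Q(\mathbf x_m,\mathbf x_n)\le\varepsilon_m+\varepsilon_n\quad(m,n\ge0),\qquad\varepsilon_n\ge0,\quad\sum_n\varepsilon_n<\infty. \tag{3.1}$$

Orbits of a $Q$-hybrid mapping $T$ satisfy (3.1). If $N=1$ or $T$ is Lipschitz, so do bounded sequences in $C$ with $\sum\|x_{n+1}-Tx_n\|<\infty$.

When $p=0$, the criterion for ergodicity will be the following condition.

**(M)** *There are numbers $s,t\ge0$ and $\lambda_k\ge0$ $(k\in\mathbb Z)$ with $\sum\lambda_k<\infty$ such that*

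$$s|\rho_1|+t|\rho_2|>0, \tag{3.2}$$

$$s\sigma_1+t\sigma_2+\sum_k\lambda_kq_k\ge0\quad\text{on }[0,\pi], \tag{3.3}$$

$$\nu(t\sigma_1+s\sigma_2)\ge0\quad\text{for every admissible }\nu. \tag{3.4}$$

If $s=t$, then (3.4) follows from (3.3). We need three lemmas. The first replaces a finite piece of a sequence by a stationary sequence, with an error that is bounded independently of the length of the piece.

**Lemma 3.1.** *Let $\{x_n\}$ be bounded and satisfy (3.1). Let $z$ and $\nu_0$ be the center and the measure given by a Banach limit. Then $\nu_0$ is admissible, and*

$$f_n:=\varepsilon_n-Q_1(\mathbf x_n-z)-\nu_0(\sigma_2)\ge0,\qquad g_n:=\varepsilon_n-Q_2(\mathbf x_n-z)-\nu_0(\sigma_1)\ge0. \tag{3.5}$$

*If $\nu_0(\sigma)\ge0$, there are measures $\nu_M$ $(M\ge1)$ such that $\sup_{k,M}\nu_M(q_k)<\infty$ and*

$$\begin{aligned}
\nu_M(\sigma_1)&=-M\nu_0(\sigma_2)-\sum_{n<M}f_n+O(1),\\
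\nu_M(\sigma_2)&=-M\nu_0(\sigma_1)-\sum_{n<M}g_n+O(1),\\
\nu_M(w)&\ge\sum_{n<M}\|x_{n+1}-x_n\|^2.
\end{aligned} \tag{3.6}$$

*Proof.* As $\varepsilon_n\to0$, admissibility follows from (2.3), and (3.5) follows from (2.4).

Put $u_n=x_n-z$ for $0\le n<M+N$, and $u_n=0$ for the other $n\in\mathbb Z$. Let $\nu_M$ be the spectral measure of $R(k)=\sum_n\langle u_{n+k},u_n\rangle$. Then

$$\nu_M(\sigma_i)=\sum_nQ_i(\mathbf u_n),\qquad \nu_M(q_k)=\sum_nQ(\mathbf u_{n+k},\mathbf u_n),\qquad\nu_M(w)=\sum_n\|u_{n+1}-u_n\|^2.$$

Call $n$ *inner* if $0\le n<M$, and *outer* if $n<-N$ or $n\ge M+N$. We have $\mathbf u_n=\mathbf x_n-z$ for inner $n$ and $\mathbf u_n=0$ for outer $n$. Only $2N$ indices are of neither kind. This gives (3.6).

Now fix $k$. At most $4N$ pairs $(n+k,n)$ contain an index of neither kind, and together they contribute $O(1)$ to $\nu_M(q_k)$. The contributions of the other pairs are bounded as follows:

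- two outer indices contribute $0$;
- two inner indices contribute at most $\varepsilon_{n+k}+\varepsilon_n$;
- an (inner, outer) pair contributes at most $\varepsilon_{n+k}-\nu_0(\sigma_2)$;
- an (outer, inner) pair contributes at most $\varepsilon_n-\nu_0(\sigma_1)$.

If $d\le M$ pairs have two inner indices, then each of the last two kinds has between $M-d-2N$ and $M-d$ members. Hence

$$\nu_M(q_k)\le2\sum_n\varepsilon_n-(M-d)\,\nu_0(\sigma)+O(1),$$

uniformly in $k$ and $M$. □

**Lemma 3.2.** *If $\nu(\sigma)<0$ for some admissible $\nu$, then $Q$ is not ergodic.*

*Proof.* Let $\{u_n\}$ be a stationary sequence for $\nu$. The function $\varphi(\tau)=\exp(-\tau^2)$ is positive definite, so there are unit vectors $h(\tau)$ with $\langle h(\tau),h(\tau')\rangle=\varphi(\tau-\tau')$. For $\delta>0$, define

$$x_n=\left(u_n\otimes h(\tau_n),\ \delta\cos\tau_n\right),\qquad\tau_n=\log(n+1).$$

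This sequence is bounded. The means of its second component equal $\frac\delta2(\cos\log n+\sin\log n)+o(1)$, so they diverge. It remains to check (3.1).

Fix $m,n$, and put

$$d=\tau_m-\tau_n,\qquad r=\min\{|d|,1\},\qquad \eta=\frac N{m+1}+\frac N{n+1}.$$

We have $|\varphi'(d)|\le2r$, and $\varphi''$ is bounded. Thus, for $0\le i,j\le N$,

$$\varphi(\tau_{m+i}-\tau_{n+j})=\varphi(d)+O(r\eta+\eta^2),$$

while $\varphi(\tau_{m+i}-\tau_{m+j})$ and $\varphi(\tau_{n+i}-\tau_{n+j})$ equal $1+O(\eta^2)$. By (2.1) and (2.2), the contribution of the first component to $Q(\mathbf x_m,\mathbf x_n)$ is

$$(1-\varphi(d))\,\nu(\sigma)+\varphi(d)\,\nu(q_{m-n})+O(r\eta+\eta^2)\le-\tfrac12|\nu(\sigma)|\,r^2+O(r\eta+\eta^2).$$

In the second component, every distance that occurs is at most $\delta(2r+\eta)$. Its contribution is therefore $O(\delta^2(r^2+\eta^2))$. For small $\delta$, completing the square in $r$ bounds the total above by a constant times $\eta^2$. So (3.1) holds with $\varepsilon_n$ a multiple of $(n+1)^{-2}$. □

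We say that $\nu$ has *finite range* if $\int\cos k\theta\,d\nu=0$ for all large $|k|$. In that case $\nu(q_k)=\nu(\sigma)$ for all large $|k|$.

**Lemma 3.3.** *Suppose that $p=0$, that (M) fails, and that $\nu_0(\sigma)\ge0$ for all admissible $\nu_0$. Then, for each $\eta>0$, there are a measure $\nu$ of finite range and an admissible measure $\nu_0$ with*

$$\sup_k\nu(q_k)<\eta,\qquad\nu(\sigma_1)+\nu_0(\sigma_2)<\eta-|\rho_1|,\qquad\nu_0(\sigma_1)+\nu(\sigma_2)<\eta-|\rho_2|. \tag{3.7}$$

*In particular, $\nu(\sigma)<2\eta-|\rho_1|-|\rho_2|$.*

*Proof.* Suppose that there is no such pair for some $\eta$. Let $X$ be the space of real sequences on $\mathbb Z$ that have a limit as $|k|\to\infty$, with the supremum norm. In $\mathbb R^2\times X$, the points

$$\left(\nu(\sigma_1)+\nu_0(\sigma_2),\ \nu_0(\sigma_1)+\nu(\sigma_2),\ (\nu(q_k))_k\right),$$

with $\nu$ of finite range and $\nu_0$ admissible, form a convex cone. This cone misses the open convex set

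$$G=\left\{(\alpha,\beta,y):\alpha<\eta-|\rho_1|,\ \beta<\eta-|\rho_2|,\ \sup\nolimits_ky_k<\eta\right\}.$$

By the Hahn–Banach theorem, some nonzero continuous functional $\ell$ is nonnegative on the cone and nonpositive on $G$. As $G$ is stable under subtraction of nonnegative elements, $\ell$ is positive. Hence

$$\ell(\alpha,\beta,y)=s'\alpha+t'\beta+\sum_k\lambda_ky_k+\lambda_\infty\lim_{|k|\to\infty}y_k$$

with nonnegative summable coefficients. Taking the supremum over $G$ gives $s'|\rho_1|+t'|\rho_2|\ge\eta\|\ell\|>0$.

Put $s=s'+\lambda_\infty$ and $t=t'+\lambda_\infty$. Then (3.2) holds. Taking $\nu_0=0$ shows that the continuous function in (3.3) has a nonnegative integral against every measure of finite range. These measures are weak\* dense among all measures by Fejér's theorem, so (3.3) holds. Taking $\nu=0$ and adding $\lambda_\infty\nu_0(\sigma)\ge0$ gives (3.4). Thus (M) holds, a contradiction.

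The final assertion follows by adding the last two inequalities of (3.7). □

**Theorem 3.4.** *Let $Q$ be any hybrid form (1.2).*

(i) *If $p\ne0$, then $Q$ is ergodic if and only if $\nu(\sigma)\ge0$ for every admissible measure $\nu$. This never happens when $p<0$.*

(ii) *If $p=0$, then $Q$ is ergodic if and only if (M) holds.*

*When $Q$ is ergodic, every bounded sequence satisfying (3.1) is weakly almost convergent.*

*Proof.* (i) Necessity is Lemma 3.2. The unit mass at $0$ is admissible and $\sigma(0)=2p$, so the condition fails when $p<0$.

Let $p>0$ and assume the condition. Let $\{x_n\}$ be bounded and satisfy (3.1), and let $(z,\nu_0)$ and $(z',\nu_0')$ come from two Banach limits. Apply the second Banach limit to the inequality $g_n\ge0$ obtained from the first. By (2.5),

$$p\|z-z'\|^2+\nu_0(\sigma_1)+\nu_0'(\sigma_2)\le0.$$

Adding the same inequality with the roles exchanged gives $2p\|z-z'\|^2+\nu_0(\sigma)+\nu_0'(\sigma)\le0$. Hence $z=z'$.

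(ii) *Sufficiency.* Assume (M). Let $\{x_n\}$ be bounded and satisfy (3.1), and use the notation of Lemma 3.1. Integrating (3.3) against $\nu_0$ and adding (3.4) gives $\nu_0(\sigma)\ge0$, so the measures $\nu_M$ are available. Integrating (3.3) against $\nu_M$ gives

$$\sum_{n<M}(sf_n+tg_n)\le-M\nu_0(s\sigma_2+t\sigma_1)+O(1).$$

By (3.4), the right side is bounded above.

Suppose that $s|\rho_1|>0$; the case $t|\rho_2|>0$ is symmetric. Then $\sum f_n<\infty$. The same holds for the numbers $f_n'$ belonging to a second Banach limit, with center $z'$. Since $p=0$, we can write $\sum a_{ij}\zeta^i=(\zeta-1)P(\zeta)$, where $P$ is a polynomial with $P(1)=\rho_1$. Put $d_n=\langle x_n,z-z'\rangle$ and $v=P(E)d$. Expanding (3.5) gives

$$f_n-f_n'=2(v_{n+1}-v_n)+\nu_0'(\sigma_2)-\nu_0(\sigma_2).$$

The left side is summable and $v$ is bounded. Therefore the constant on the right vanishes and $v$ converges. Every Banach limit of $d$ then equals $\rho_1^{-1}\lim v_n$. Thus $d$ is almost convergent, and $z=z'$.

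*Necessity.* Suppose that (M) fails. By Lemma 3.2, we may assume that $\nu_0(\sigma)\ge0$ for all admissible $\nu_0$. We construct a scalar sequence that drifts slowly between $0$ and $1$, together with small stationary components that compensate for the drift.

For $l\ge1$, let $(\nu^l,\nu_0^l)$ be given by Lemma 3.3 with $\eta=2^{-l}$. Let $\{u^l_n\}$ and $\{v^l_n\}$ be stationary sequences for $\nu^l$ and $\nu_0^l$, lying in orthogonal subspaces. Choose $L_l\ge1$ with $\nu^l(q_k)=\nu^l(\sigma)$ for $|k|>L_l$. Then choose integers $M_l>N$ with

$$M_l\ge2^l\left(L_l+\|u^l_0\|^2+\|v^l_0\|^2\right).$$

Take blocks $I_l=[n_l,n_l+M_l]$, where $n_1=0$ and $n_{l+1}>l(n_l+M_l)+N$. Let $\psi_n$ move linearly from $0$ to $1$ on $I_l$ for odd $l$, move linearly from $1$ to $0$ on $I_l$ for even $l$, and stay constant between blocks. The gaps are so long that the Cesàro means of $\psi$ diverge. Define

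$$y^l_n=\sqrt{2/M_l}\ \begin{cases}u^l_n&\text{if }n\in I_l,\\ v^l_n&\text{if }n\notin I_l,\end{cases}\qquad x_n=(\psi_n,y^1_n,y^2_n,\dots).$$

As $\|y_n^l\|^2\le2^{1-l}$, the sequence $\{x_n\}$ is bounded.

Call $n$ *$l$-inner* if $[n,n+N]\subset I_l$, *$l$-outer* if $[n,n+N]$ misses $I_l$, and *$l$-boundary* otherwise. Each interval $[n,n+N]$ meets at most one block. Define

$$(s_n,e_n)=\begin{cases}(1/M_l,\ 2^{-l}/M_l)&\text{if $n$ is $l$-inner},\\(0,\ 2^{-l})&\text{if $n$ is $l$-boundary},\\(0,\ 0)&\text{if $n$ is $l$-outer for all $l$}.\end{cases}$$

Then $\sum e_n\le1+2N$. It suffices to prove that $Q(\mathbf x_m,\mathbf x_n)\le O(e_m+e_n)$, with a constant depending only on $Q$.

We have $\psi_{n+i}=\psi_n\pm is_n+O(e_n)$ for $0\le i\le N$, and $s_n^2\le e_n$. Since $p=0$, it follows that

$$Q(\boldsymbol\psi_m,\boldsymbol\psi_n)\le2|\psi_m-\psi_n|\left(|\rho_1|s_m+|\rho_2|s_n\right)+O(e_m+e_n). \tag{3.8}$$

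Next consider the $l$-th component. If neither $m$ nor $n$ is $l$-boundary, then (2.2) and (3.7) show that $\frac{M_l}2Q(\mathbf y^l_m,\mathbf y^l_n)$ equals

$$\begin{cases}
\nu_0^l(q_{m-n})\le0&\text{if both are $l$-outer},\\
\nu^l(\sigma_1)+\nu_0^l(\sigma_2)<2^{-l}-|\rho_1|&\text{if only $m$ is $l$-inner},\\
\nu_0^l(\sigma_1)+\nu^l(\sigma_2)<2^{-l}-|\rho_2|&\text{if only $n$ is $l$-inner},\\
\nu^l(\sigma)<2^{1-l}-|\rho_1|-|\rho_2|&\text{if both are $l$-inner and }|m-n|>L_l,\\
\nu^l(q_{m-n})<2^{-l}&\text{if both are $l$-inner and }|m-n|\le L_l.
\end{cases}$$

If $m$ or $n$ is $l$-boundary, then both $Q(\mathbf y^l_m,\mathbf y^l_n)$ and $1/M_l$ are $O(2^{-l})=O(e_m+e_n)$.

Suppose that the fifth case occurs for no $l$. For all but at most two values of $l$, both indices are $l$-outer. Summing over $l$ gives

$$\sum_lQ(\mathbf y^l_m,\mathbf y^l_n)\le-2\left(|\rho_1|s_m+|\rho_2|s_n\right)+O(e_m+e_n).$$

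Together with (3.8) and $|\psi_m-\psi_n|\le1$, this is the required bound.

If the fifth case occurs for some $l$, then the sum over all components other than $\psi$ is at most $2e_m$. Moreover, $|\psi_m-\psi_n|\le L_l/M_l\le2^{-l}$, so the right side of (3.8) is $O(e_m)$.

Thus $\{x_n\}$ satisfies (3.1), and its means do not converge weakly. □

**Corollary 3.5.** (i) *A form without displacement terms is ergodic if and only if it is nondegenerate and $p\ge0$.*

(ii) *A form with $\sigma\ge0$ on $[0,\pi]$ is ergodic if and only if it is nondegenerate.*

(iii) *A balanced form with $p=0$ is ergodic if and only if it is nondegenerate and $\sigma+\sum\lambda_kq_k\ge0$ for some summable $\lambda_k\ge0$.*

*Proof.* For sufficiency in (ii) and (iii), take $s=t=1$ when $p=0$, and use Theorem 3.4(i) when $p>0$. Necessity follows from (3.2) and (3.3). In (i), we have $\sigma\equiv2p$, so (ii) and Theorem 3.4(i) apply. □

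The multipliers $\lambda_k$ give ergodic forms whose function $\sigma$ takes negative values.

**Example 3.6.** Let $G(u,v)=\|u\|^2+\|v\|^2-4\langle u,v\rangle$, and consider the inequality

$$\|Tx-Ty\|^2+G(x-Tx,\,y-Ty)\le\|x-y\|^2+G(x-2Tx+T^2x,\ y-2Ty+T^2y).$$

Inner products of differences are linear combinations of squared distances, so this is of the form (1.2). Here $p=0$, $\rho_1=\rho_2=1$, and $\sigma=2w-2w^2$, which is negative on $(\pi/3,\pi]$. However, $\sigma+q_0=0$, so the form is ergodic.

## 4. Mean convergence without errors

We now consider exact orbits. Define

$$\kappa(Q)=\inf\left\{\sup_{k\in\mathbb Z}\nu(q_k):\nu(w)=1\right\}.$$

By (2.2), this number depends only on the values of $Q$ along orbits of orthogonal operators. It is finite, because the $q_k$ are uniformly bounded and $q_0=O(w)$. Adding $b\|x_0-x_1\|^2$ to $Q$ adds $b$ to $\kappa$ and leaves $p,\rho_1,\rho_2$ unchanged. Hence, for a nondegenerate form, the next theorem covers all values of that one coefficient except a single critical value.

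**Theorem 4.1.** *Let $Q$ be a hybrid form.*

(i) *If $\kappa(Q)<0$, some $Q$-hybrid self-mapping of a bounded subset of a Hilbert space has an orbit whose Cesàro means do not converge weakly.*

(ii) *If $\kappa(Q)>0$ and $Q$ is nondegenerate, then every bounded orbit of every $Q$-hybrid mapping converges weakly.*

*Proof.* (i) Take a stationary sequence $\{u_n\}$ with $\sup_{m,n}Q(\mathbf u_m,\mathbf u_n)<0$. Take distinct numbers $\psi_n\in[0,1]$ whose means diverge. For small $\delta>0$, the points $x_n=(u_n,\delta\psi_n)$ satisfy $Q(\mathbf x_m,\mathbf x_n)\le0$. Define $Tx_n=x_{n+1}$.

(ii) By homogeneity, and since $q_k(0)=0$,

$$\sup_k\nu(q_k)\ge\kappa\,\nu(w)\quad\text{for every measure }\nu. \tag{4.1}$$

Let $\{x_n\}$ be a bounded orbit.

*The case $p\ge0$.* By (4.1), each admissible measure $\nu_0$ is concentrated at $0$, so $\nu_0(\sigma)\ge0$. If $p>0$, Theorem 3.4(i) shows that $Q$ is ergodic.

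If $p=0$ and (M) failed, then Lemma 3.3 and (4.1) would give, for every $\eta>0$, a measure with

$$\kappa\,\nu(w)<\eta,\qquad\nu(\sigma)<2\eta-|\rho_1|-|\rho_2|.$$

This is impossible for small $\eta$, because $\sigma=O(w)$ and $|\rho_1|+|\rho_2|>0$. Hence $Q$ is again ergodic.

Thus $\{x_n\}$ is weakly almost convergent. Lemma 3.1 and (4.1) give $\sum\|x_{n+1}-x_n\|^2<\infty$, so it converges weakly.

*The case $p<0$.* A function $D$ on $\mathbb Z$ is of *negative type* if $D(m-n)=\|Y_m-Y_n\|^2$ for some sequence $\{Y_n\}$ in a Hilbert space. By Schoenberg [16], this class is closed under pointwise limits, and $\exp(-\varepsilon D)$ is positive definite for $\varepsilon>0$. Write

$$\Lambda(D)=\sum(b_{ij}+c_{ij})D(i-j),\qquad J_k(D)=\sum a_{ij}D(k+i-j)+\Lambda(D).$$

We claim that there is an integer $K$ such that

$$\max_{|k|\le K}J_k(D)\ge\tfrac\kappa2D(1)\quad\text{for all $D$ of negative type}. \tag{4.2}$$

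Suppose not. Since $0\le D(k)\le k^2D(1)$, a diagonal argument produces a function $D$ of negative type with $D(1)=1$ and $J_k(D)\le\kappa/2$ for all $k$. For $0<\varepsilon\le1$, let $\nu_\varepsilon$ be the spectral measure of $e^{-\varepsilon D}/(2\varepsilon)$. Put $\phi(t)=(1-e^{-\varepsilon t})/\varepsilon$. Then $\nu_\varepsilon(q_k)=J_k(\phi\circ D)$, and $\nu_\varepsilon(w)=\phi(1)\to1$ as $\varepsilon\to0$.

Fix $k$, and put $t=D(k)$, $y=\varepsilon t$, and $r=\min\{y,1\}$. For $|l|\le N$, we have $|\sqrt{D(k+l)}-\sqrt t|\le N$. Hence $(D(k+l)-t)^2=O(t+1)$ and $D(k+l)\ge t/2-N^2$. The second-order Taylor remainder of $\phi$ at $t$ is therefore $O((y+\varepsilon)e^{-y/2})$, which gives

$$\phi(D(k+l))=\phi(t)+e^{-y}\left(D(k+l)-t\right)+O(r+\varepsilon).$$

Also, $\Lambda(\phi\circ D)=\Lambda(D)+O(\varepsilon)$ and $1-e^{-y}\le r$. Consequently, uniformly in $k$,

$$\begin{aligned}
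J_k(\phi\circ D)&=\frac p\varepsilon\left(1-e^{-y}-ye^{-y}\right)+e^{-y}J_k(D)+O(r+\varepsilon)\\
&\le-\frac{|p|\,r^2}{6\varepsilon}+\frac\kappa2+O(r+\varepsilon)\le\frac\kappa2+O(\varepsilon).
\end{aligned}$$

For small $\varepsilon$ this contradicts (4.1). So (4.2) holds.

Given $0\le M<M'$, let $y_n=x_n$ for $M\le n\le M'$, and extend this sequence to $\mathbb Z$ by the constants $x_M$ on the left and $x_{M'}$ on the right. Then $D(k)=\sum_n\|y_{n+k}-y_n\|^2$ is of negative type, and $J_k(D)=\sum_nQ(\mathbf y_{n+k},\mathbf y_n)$.

For $|k|\le K$, each summand involves an interval of indices of length at most $L=K+N$. The summand is nonpositive if this interval lies in $[M,M']$. It vanishes if the interval lies in $(-\infty,M]$ or $[M',\infty)$. The number of remaining summands is at most $2L$. With $d_n=\|x_{n+1}-x_n\|^2$, we obtain from (4.2), for $M'\ge M+L$,

$$\sum_{M\le n<M'}d_n\le c\left(\sum_{M\le n<M+L}d_n+\sum_{M'-L\le n<M'}d_n\right),$$

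where $c>1$ depends only on $Q$. As $\{d_n\}$ is bounded, it is summable. Letting $M'\to\infty$, we see that the tails $S_M=\sum_{n\ge M}d_n$ satisfy $S_{M+L}\le(1-1/c)S_M$. Thus $d_n$ decays geometrically, and $\{x_n\}$ converges strongly. □

At order one, the forms (1.2) are exactly those that define the widely more generalized hybrid mappings of [7]. For $p\ge0$, their threshold has a closed form.

**Corollary 4.2.** *Let $N=1$ and $p\ge0$. Put $a=a_{00}+a_{11}$, $u=\max\{a_{01},a_{10}\}$, $v=\min\{a_{01},a_{10}\}$, and $b=b_{01}+b_{10}+c_{01}+c_{10}$. Then Theorem 4.1 applies with*

$$\kappa(Q)=\begin{cases}b+\max\{a,\ u+v\}&\text{if }u\ge0,\\[2pt] b+u+\frac12\left(a+\sqrt{a^2-4uv}\right)&\text{if }u<0.\end{cases}$$

*Proof.* For $\nu(w)=1$, put $D_k=\int(2-2\cos k\theta)\,d\nu$. This sequence is bounded and nonnegative, with $D_0=0$ and $D_1=1$. The numbers $\nu(q_k)-b$ consist of $u+v$ and, for $k\ge1$,

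$$X_k=aD_k+uD_{k+1}+vD_{k-1},\qquad X_k'=aD_k+vD_{k+1}+uD_{k-1}.$$

If $u\ge0$, then $X_1\ge a$. A point mass at $\pi$ produces only the values $a$ and $u+v$. This proves the first formula.

Let $u<0$, and let $g$ be the larger root of $g^2-ag+uv=0$. Then $g\ge|v|\ge|u|$, and $g>|v|$ if $p>0$. The number $\alpha=|u|/g$ satisfies $v\alpha^2+a\alpha+u=0$. If $\alpha<1$, it follows that

$$\sum_{k\ge1}\alpha^kX_k=|u|,\qquad\text{so}\qquad\sup_kX_k\ge|u|\,\frac{1-\alpha}\alpha=g+u.$$

If $\alpha=1$, then $p=0$, so the partial sums of $\{X_k\}$ are bounded. Again $\sup X_k\ge0=g+u$.

For the reverse inequality, first let $p>0$. The number $\beta=|v|/g<1$ satisfies $u\beta^2+a\beta+v=0$. The positive definite function $\beta^{|k|}/(2-2\beta)$ gives $D_k=(1-\beta^k)/(1-\beta)$. Then $X_k$ is independent of $k$, so $X_k=g+u$ by the identity above. Moreover, $X_k'\le X_k$ and $u+v<0\le g+u$.

If $p=0$, replace $a$ by $a+\varepsilon$. This cannot decrease $\kappa$. Then let $\varepsilon\to0$. □

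Without displacement terms, exact orbits need no nondegeneracy assumption when $p\ge0$.

**Theorem 4.3.** *Let $0<\gamma\le2$, and let $(a_{ij})$ be a nonzero real matrix with $\sum a_{ij}\ge0$. Suppose that $T\colon C\to C$ satisfies*

$$\sum_{i,j=0}^Na_{ij}\|T^ix-T^jy\|^\gamma\le0\quad\text{for all }x,y\in C.$$

*Then every bounded orbit of $T$ is weakly almost convergent.*

*Proof.* We first prove a scalar fact.

(∗) *Let $P\ne0$ be a real polynomial with $P(1)=0$. If $d$ is a bounded real sequence and $P(E)d$ does not change sign, then $d$ is almost convergent.*

Write $P(\zeta)=(\zeta-1)^kP_0(\zeta)$ with $P_0(1)\ne0$, and put $v=P_0(E)d$. Then $(E-1)^{k-1}v$ is monotone. If $k\ge2$, this sequence has bounded partial sums, so it tends to $0$ and does not change sign. Descending in $k$, we find that $v$ is monotone. Every Banach limit of $d$ therefore equals $\lim v_n/P_0(1)$, which proves (∗).

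Let $\gamma=2$. By Corollary 3.5, we may assume that $p=0$. Put $a(\zeta,\zeta')=\sum a_{ij}\zeta^i\zeta'^j$. Let $z,z'$ be two centers of a bounded orbit $\{x_n\}$.

Suppose that $a(1,\cdot)\neq0$. By (2.4), the sequence $d_n=\|x_n-z\|^2$ satisfies $a(1,E)d\le0$. By (∗), it is almost convergent. The same holds for $z'$, and hence for $\langle x_n,z-z'\rangle$. Thus $z=z'$. The case $a(\cdot,1)\ne0$ is symmetric.

If both polynomials vanish, then $Q_1=Q_2=0$, and (2.1) gives

$$\sum a_{ij}\langle x_{m+i},x_{n+j}\rangle\ge0\quad\text{for all }m,n\ge0.$$

Write $a=(\zeta'-1)^k\tilde a$, where $k\ge1$ and $P:=\tilde a(\cdot,1)\ne0$. As $a(1,\cdot)=0$, we have $P(1)=0$. For fixed $m$, (∗) shows that $n\mapsto\sum\tilde a_{ij}\langle x_{m+i},x_{n+j}\rangle$ is almost convergent. Comparing its two Banach limits yields $P(E)d=0$ for $d_m=\langle x_m,z-z'\rangle$. A second application of (∗) gives $z=z'$.

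Now let $\gamma<2$. By Schoenberg [16], there is a mapping $\Phi$ of $H$ into a Hilbert space with $\|\Phi x-\Phi y\|^2=\|x-y\|^\gamma$. The case just proved applies to $\Phi T\Phi^{-1}$, so $\{\Phi x_n\}$ is weakly almost convergent. Hence, for each unit vector $h$ and each $\tau>0$, the sequence

$$\frac{\|x_n+\tau h\|^\gamma-\|x_n-\tau h\|^\gamma}{2\gamma\tau^{\gamma-1}}$$

is almost convergent, since it is a continuous affine function of $\Phi x_n$. As $\tau\to\infty$, it tends to $\langle x_n,h\rangle$ uniformly in $n$. So $\langle x_n,h\rangle$ is almost convergent. □

For example, $\gamma=1$ covers the mean nonexpansive mappings of Goebel and Japón Pineda [5]. The assumption $\sum a_{ij}\ge0$ cannot be dropped. Indeed, take an orthonormal sequence $\{u_n\}$ and define $T$ as in the proof of Theorem 4.1(i). Its means diverge, although $\|Tx-Ty\|^2\le(1+\delta^2)\|x-y\|^2$.

## 5. Mean-demiclosedness

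The limits found so far need not be fixed points. For instance, Theorem 4.3 applies to every mapping with $T^2=I$. We now show that, for balanced forms, the only obstruction is a failure of quasi-nonexpansiveness somewhere in the class.

We say that $Q$ has *property* (QN) if every $Q$-hybrid mapping with a fixed point, on any subset of any real Hilbert space, is quasi-nonexpansive.

**Theorem 5.1.** *Let $Q$ have property (QN), and let $T\colon C\to C$ be $Q$-hybrid. Assume one of the following:*

(a) *$Q$ is balanced and $T$ has a bounded orbit;*

(b) *$Q$ is ergodic and $T$ has a fixed point.*

*Then every orbit is weakly almost convergent to a point of $A(T)$. For each bounded sequence $\{z_n\}$ in $C$, all weak cluster points of $\frac1n\sum_{l<n}T^lz_n$ lie in $A(T)$. If $C$ is closed and convex, then $T$ has a fixed point and is quasi-nonexpansive and mean-demiclosed.*

*Proof.* We repeatedly use the following observation. A point $q$ outside the domain of a $Q$-hybrid mapping can be adjoined as a fixed point, and the mapping remains $Q$-hybrid, provided that

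$$Q_1(\mathbf Ty-q)\le0\quad\text{and}\quad Q_2(\mathbf Ty-q)\le0\quad\text{for all $y$ in the domain}. \tag{5.1}$$

First let $p<0$. Suppose that $y$ has a bounded orbit and $Ty\ne y$. For large $\tau$, the point $q=\tau(y-Ty)$ lies outside this orbit and satisfies (5.1) on it, because both expressions equal $p\|q\|^2+O(\tau)$. But $\|Ty-q\|>\|y-q\|$ for large $\tau$, contrary to (QN). So every point with a bounded orbit is fixed. In particular, $T$ has a fixed point and is quasi-nonexpansive. All orbits are then bounded, so $T=I$ and the assertions are trivial.

Let $p\ge0$. We claim that *the center $z$ of any $T$-invariant mean on a bounded $T$-invariant subset of $C$ belongs to $A(T)$.* By Lemma 2.1, the associated measure $\nu$ is admissible, and

$$Q_1(\mathbf Ty-z)\le-\nu(\sigma_2),\qquad Q_2(\mathbf Ty-z)\le-\nu(\sigma_1)\qquad(y\in C). \tag{5.2}$$

We show that $\nu(\sigma_1)\ge0$ and $\nu(\sigma_2)\ge0$.

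In case (b), inserting a fixed point $y$ into (5.2) shows that both numbers are at most $-p\|y-z\|^2\le0$. Their sum is nonnegative by Lemma 3.2, so both vanish.

In case (a), the two numbers are equal. Suppose that they are negative. As $\sigma_1(0)=p\ge0$, the measure $\nu$ is not concentrated at $0$. Its stationary sequence $u_n=U^nu_0$ therefore has $u_1\ne u_0$. The operator $U$ is $Q$-hybrid on this orbit. For small $\tau>0$, the point $q=\tau(u_0-u_1)$ lies outside the orbit, and

$$Q_i(\mathbf u_n-q)=\nu(\sigma_i)+O(\tau)<0\qquad(i=1,2)$$

uniformly in $n$. Thus $q$ can be adjoined as a fixed point. However,

$$\|u_1-q\|^2-\|u_0-q\|^2=2\tau\|u_0-u_1\|^2>0,$$

which contradicts (QN).

In both cases, then, $z$ satisfies (5.1) on $C$. Since $z$ may already belong to $C$, we pass to a larger space. For $\varepsilon>0$, define the injection

$$Vy=(y-z,\ \varepsilon(Ty-z))\in H\oplus H.$$

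Define $T'$ on $V(C)\cup\{0\}$ by $T'Vy=VTy$ and $T'0=0$. This is consistent, because $Vy=0$ implies $Ty=y$. By (5.1) and the additivity of $Q$, the mapping $T'$ is $Q$-hybrid. Property (QN) gives $\|VTy\|\le\|Vy\|$. Letting $\varepsilon\to0$, we obtain $\|Ty-z\|\le\|y-z\|$. The claim follows.

A Banach limit along a bounded orbit now shows that $A(T)\ne\emptyset$. Consequently, the orbits starting in a bounded set have a bounded union. If $z,z'$ are centers of an orbit $\{x_n\}$, then both are attractive. So $\|x_n-z\|$ and $\|x_n-z'\|$ converge, $\langle x_n,z-z'\rangle$ converges, and $z=z'$. This proves the first assertion.

Next, suppose that $\frac1{n_j}\sum_{l<n_j}T^lz_{n_j}\rightharpoonup v$. For a free ultrafilter $\mathcal U$, the formula

$$\mu(f)=\lim_{j\to\mathcal U}\frac1{n_j}\sum_{l<n_j}f(T^lz_{n_j})$$

defines a $T$-invariant mean on the union of the orbits of the $z_n$. Its center is $v$, so $v\in A(T)$.

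Finally, if $C$ is closed and convex, all these limits lie in $C\cap A(T)\subset F(T)$. □

**Corollary 5.2.** *For a balanced form $Q$, the following are equivalent:*

(i) *$Q$ has property (QN);*

(ii) *the Cesàro means of every bounded orbit of every $Q$-hybrid mapping converge weakly to an attractive point.*

*Proof.* Theorem 5.1 shows that (i) implies (ii). For the converse, apply (ii) to the orbit of a fixed point. □

Property (QN) can often be read off from the coefficients. Let $Q$ have no displacement terms, and put $P_1(\zeta)=\sum a_{ij}\zeta^i$ and $P_2(\zeta)=\sum a_{ij}\zeta^j$. Suppose that there are polynomials $f,g$ such that $f$, $g$, and $fP_1+gP_2-(\zeta-1)$ all have nonnegative coefficients. For $q\in F(T)$, the sequence $d_n=\|T^ny-q\|^2$ satisfies $P_1(E)d\le0$ and $P_2(E)d\le0$. Hence $(E-1)d\le0$, so (QN) holds. The choice $f=0$, $g=1/\sum\alpha_i$ recovers Theorem 1.2 for every $N$.

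The strong convergence theorems of Kondo [10, Theorems 3.2 and 4.1] apply to any two quasi-nonexpansive and mean-demiclosed self-mappings of a closed convex set with a common fixed point. They therefore apply to any two such self-mappings covered by Theorem 5.1, with possibly different forms of any order.

The next example shows that (QN) alone does not suffice for unbalanced forms.

**Example 5.3.** The inequality $\|Tx-Ty\|^2\le\|Tx-y\|^2+\|x-Tx\|^2$ has property (QN), as one sees by taking $x\in F(T)$. On the closed unit disc of $\mathbb R^2$, let $T$ exchange the unit vectors $e_1$ and $e_2$ and send all other points to $0$. If $x\notin\{e_1,e_2\}$, the inequality holds because $\|Ty\|\le\|y\|$. Otherwise, its left side is at most $2=\|x-Tx\|^2$. Here $F(T)=\{0\}$, but the means of the orbit of $e_1$ converge to $(e_1+e_2)/2$.

Convexity of the domain can also give convergence when $\kappa<0$, as in some of the results of [7].

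**Example 5.4.** For $c>0$, the inequality $\|Tx-Ty\|^2\le\|x-y\|^2+c\|x-Tx\|^2$ has $\kappa=-c$. Nevertheless, suppose that $C$ is closed and convex and $F(T)\ne\emptyset$. Then $T$ is quasi-nonexpansive, so $F(T)$ is closed and convex [6]. As $\sigma_2=0$, the center $z\in C$ of an invariant mean satisfies

$$\|Ty-z\|^2\le\|y-z\|^2+c\|y-Ty\|^2$$

by (2.4). Let $q$ be the point of $F(T)$ nearest to $z$, and put $y=(1-\tau)q+\tau z$ with $0<\tau<\min\{1,1/c\}$. Combine the last inequality and $\|Ty-q\|^2\le\|y-q\|^2$ with the weights $\tau$ and $1-\tau$. This gives $\|Ty-y\|^2\le\tau c\|Ty-y\|^2$. So $y\in F(T)$, which forces $z=q$. As in the proof of Theorem 5.1, $T$ is mean-demiclosed and its means converge weakly.

## 6. Concluding Remarks

Theorem 3.4 classifies all inequalities of the form (1.2) that give weak mean convergence with summable errors. The criterion involves only the coefficients and orbits of orthogonal operators, although the mappings may be nonlinear and discontinuous. For balanced forms, Theorem 5.1 reduces the existence of attractive points, Baillon's theorem, and mean-demiclosedness to a verification of quasi-nonexpansiveness.

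Three questions remain open here. First, for exact orbits we have no complete answer for nonergodic forms with $\kappa=0$, or for degenerate forms with $\kappa>0$, beyond what Theorem 4.3 gives. Second, the divergent exact orbits are constructed on nonconvex domains, and Example 5.4 shows that the classification for mappings with fixed points on closed convex sets is different. Third, we have given only a sufficient condition on the coefficients for property (QN).
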